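# A Separation Proof of Existence for a General Class of Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly's existence theorem for the inclusion $0\in(A-B)(u)+T(S(u))$ in a Hilbert space is false as printed. We add two hypotheses, neither of which can be omitted: the Lipschitz modulus of $B$ is smaller than the monotonicity modulus of $A$, and the range of $S$ contains a closed convex set containing the domain of $T$. We prove the corrected theorem by separating two convex sets once, without resolvents, Minty's theorem or any fixed point theorem. For surjective $S$, we deduce the convergence of two perturbed algorithms (with constant moduli and a restricted step size) and a continuity result for parametric problems with common moduli.

## 1. INTRODUCTION

In [1], Adly studied the problem

$$
\mathrm{VI}(T,A,B,S):\qquad \text{find } \bar u\in H \text{ such that } 0\in (A-B)(\bar u)+T(S(\bar u)),
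$$

where $H\neq\{0\}$ is a real Hilbert space, $T:H\rightrightarrows H$ is maximal monotone, and $A,B,S:H\to H$. Mixed variational inequalities ($T=\partial\varphi$) and implicit complementarity problems ($T$ the normal cone to a cone) are of this form.

His basic result is the existence theorem [1, Theorem 3.2]. Besides the standing assumptions that $B$ is continuous and that the range of $S$ meets the domain of $T$, it assumes the following. With respect to $S$, the map $A$ is $\phi_1$-Lipschitz and $\psi$-strongly monotone, and $B$ is $\phi_2$-Lipschitz (see Section 2). Moreover, for some $\lambda>0$ and all $t$,

$$
\lambda^2\big(\phi_1^2(t)+\phi_2^2(t)\big)<2\lambda\psi(t)<1+\lambda^2\big(\phi_1^2(t)+\phi_2^2(t)\big).\tag{1.1}
$$

These hypotheses do not imply that a solution exists, as two examples with $H=\mathbb R$ and $T=0$ show.

(a) Take any constants $0<\alpha\le k$ and $\gamma\ge\alpha$. Let $S(u)=u$, $A(u)=\alpha u$ and $B(u)=\alpha u+1$. The hypotheses hold with $\phi_1=k$, $\psi=\alpha$, $\phi_2=\gamma$ and any small $\lambda$. But $A-B\equiv-1$.

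(b) Let $S=A=\arctan$ and $B\equiv2$. The hypotheses hold with $\phi_1=\psi=1$ and $\phi_2=\lambda=1/2$. But $\arctan u=2$ has no solution.

Example (a) reflects the use in [1] of the invalid inequality $|x+y|^2\le|x|^2+|y|^2$. It also contradicts Corollary 3.3 and Theorem 3.4 of that paper. Example (b) reflects the tacit assumption, in [1, Remark 3.2], that $S$ is onto.

The printed statement therefore cannot be proved. We prove it under two additional hypotheses: $\phi_2<\psi$, and the range of $S$ contains a closed convex set containing the domain of $T$. The moduli remain arbitrary functions, and the second inequality in (1.1) is dropped. The result covers all that the argument of [1] gives once its invalid step is replaced by the triangle inequality (Remark 3.2).

That argument rests on Minty's theorem [8] and the Boyd–Wong theorem [4]. Both, the latter for self-maps of $H$, are special cases of the corrected theorem (Remark 3.1), so quoting them leaves the main work to the references. For surjective $S$ one could instead combine the sum theorem [9] with the surjectivity of uniformly monotone maximal operators [6, Theorem 4.5], but this again includes Minty's theorem. Our proof starts from the definition of maximality and uses only elementary convexity and the Hahn–Banach theorem.

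The method has close precedents. Fitzpatrick [5] introduced the convex function that we use. Simons and Zălinescu [10] derived surjectivity from it by Fenchel duality, and Borwein [2] combined it with the sandwich theorem. The closest work is that of Martínez-Legaz [7], who treats two maximal monotone operators, one of which has a finite Fitzpatrick function; see also Boţ and Grad [3]. The subdivision in Lemma 3.1 is a standard device; compare [6, Proposition 4.1]. Our contribution is the correction and a direct form of the argument for this problem. It computes no conjugates and needs no maximality of the single-valued part, which is defined only on a convex set. The solution is read from the coefficients of the separating hyperplane.

Section 2 fixes notation and proves two elementary lemmas. Section 3 contains the existence theorem and its application to perturbed algorithms. Section 4 treats dependence on a parameter.

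## 2. PRELIMINARIES AND NOTATION

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar product and the norm, and $D(T)$ and $R(S)$ for domain and range. Let $\phi,\psi:\mathbb R^+\to\mathbb R^+$. Following [1], a map $A$ is *$\phi$-Lipschitz*, respectively *$\psi$-strongly monotone*, *with respect to $S$* if, for all $u,u'\in H$ and $t=|S(u)-S(u')|$,

$$
|A(u)-A(u')|\le t\,\phi(t),\qquad\text{respectively}\qquad \langle A(u)-A(u'),S(u)-S(u')\rangle\ge t^2\psi(t).
$$

For a maximal monotone operator $T$, put

$$
\tau(x,p):=\inf_{(y,v)\in\operatorname{Graph}(T)}\langle y-x,\;v-p\rangle .
$$

**Lemma 2.1.** *We have $\tau\le0$, and $\tau(x,p)=0$ if and only if $p\in T(x)$. If $C\supset D(T)$ is closed and convex, then $\tau(x,p)=-\infty$ for $x\notin C$.*

*Proof.* Monotonicity gives $\tau=0$ on the graph, and maximality gives $\tau<0$ off it. If $x\notin C$, let $n\ne0$ be $x$ minus its projection onto $C$. Then $\langle x-y,n\rangle\ge|n|^2$ for all $y\in C$. Hence $0\ge\tau(x,p+sn)\ge\tau(x,p)+s|n|^2$ for every $s>0$. ∎

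We use the Hahn–Banach theorem in the following form [11, §1.1]: two disjoint nonempty convex subsets of a normed space, one of which has an interior point, are separated by a nonzero continuous linear functional. It gives the familiar sandwich lemma.

**Lemma 2.2.** *Let $E$ be a Hilbert space. Let $P:E\to\mathbb R\cup\{+\infty\}$ be convex and not identically $+\infty$, and let $Q:E\to\mathbb R$ be concave and bounded below on some ball. If $Q\le P$, then $Q\le\ell\le P$ for some continuous affine function $\ell$.*

*Proof.* Separate $\{(w,s):s\ge P(w)\}$ from $\{(w,s):s<Q(w)\}$, which has an interior point. The second set projects onto all of $E$, so the separating hyperplane is not vertical. It is therefore the graph of the required $\ell$. ∎

## 3. THE EXISTENCE THEOREM

Our hypotheses are as follows.

(i) $A$ is $\phi_1$-Lipschitz and $\psi$-strongly monotone with respect to $S$.

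(ii) $B$ is $\phi_2$-Lipschitz with respect to $S$.

(iii) For some $\lambda>0$, we have $\lambda\big(\phi_1^2(t)+\phi_2^2(t)\big)<2\psi(t)$ for all $t>0$.

(iv) $\mu(t):=\psi(t)-\phi_2(t)>0$ for all $t>0$.

(v) $D(T)\subset C\subset R(S)$ for some closed convex set $C$.

Conditions (i)–(iii) come from [1]. Example (a) violates only (iv), and example (b) violates only (v). If $S$ is onto, (v) holds with $C=H$.

By (i) and (ii), $A(u)$ and $B(u)$ depend only on $S(u)$. So we may define $F:C\to H$ by $F(S(u)):=A(u)-B(u)$. Then $u$ solves $\mathrm{VI}(T,A,B,S)$ exactly when $x=S(u)$ lies in $C$ and satisfies $-F(x)\in T(x)$.

**Lemma 3.1.** *Under* (i)–(v), *$F$ is strictly monotone and Lipschitz with constant $L=4/\lambda$. For $x,y\in C$, $d=|x-y|$ and every $t>0$,*

$$
\langle F(x)-F(y),x-y\rangle\ge\mu(t)\,d\,(d-t).\tag{3.1}
$$

*Proof.* We may assume $d>0$. The Cauchy–Schwarz inequality gives $\psi(d)\le\phi_1(d)$. So (iii) and (iv) give $\phi_2(d)<\phi_1(d)<2/\lambda$, which proves the Lipschitz bound. By (i) and (ii),

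$$
\langle F(x)-F(y),x-y\rangle\ge\mu(d)\,d^2>0 .
$$

Put $e=(x-y)/d$. By the last inequality, the function $s\mapsto\langle F(y+se),e\rangle$ increases on $[0,d]$ and gains at least $\mu(t)t$ on each subinterval of length $t$. There are at least $d/t-1$ nonoverlapping such subintervals, and (3.1) follows. ∎

**Theorem 3.2.** *Let $T$ be maximal monotone and assume* (i)–(v). *Then the solution set of $\mathrm{VI}(T,A,B,S)$ is $S^{-1}(\bar x)$ for some $\bar x\in C$. In particular, a solution exists, and it is unique if $S$ is injective.*

*Proof.* For $(x,p)\in H\times H$, put

$$
\sigma(x,p):=\inf_{z\in C}\langle z-x,\;F(z)+p\rangle .
$$

Fix $z_0\in C$ and write $d=|z-z_0|$ and $r=|F(z_0)+p|$. Splitting $z-x=(z-z_0)+(z_0-x)$ and using Lemma 3.1 with $t=1$, we get

$$
\langle z-x,F(z)+p\rangle\ge\mu(1)\,d(d-1)-rd-|x-z_0|(Ld+r).
$$

The right side is a quadratic in $d$ with leading coefficient $\mu(1)>0$. Thus $\sigma$ is finite and bounded below on bounded sets.

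Now consider

$$
\begin{aligned}
P(x,p)&:=\langle x,p\rangle-\tau(x,p)=\sup_{(y,v)\in\operatorname{Graph}(T)}\big[\langle x,v\rangle+\langle y,p\rangle-\langle y,v\rangle\big],\\
Q(x,p)&:=\langle x,p\rangle+\sigma(x,p)=\inf_{z\in C}\big[\langle z,F(z)+p\rangle-\langle x,F(z)\rangle\big].
\end{aligned}
$$

The brackets are affine in $(x,p)$, so $P$ is convex and $Q$ is concave. Also, $P$ is finite on the graph of $T$. If $x\in C$, the choice $z=x$ gives $\sigma\le0\le-\tau$. If $x\notin C$, then $P=+\infty$. So $Q\le P$ everywhere, and Lemma 2.2 provides a continuous affine function between them.

Every continuous affine function on $H\times H$ can be written as $\langle x,p\rangle-\langle x-a,p-b\rangle+\kappa$, with $a,b\in H$ and $\kappa\in\mathbb R$. We thus have

$$
\sigma(x,p)\le\kappa-\langle x-a,p-b\rangle\le-\tau(x,p)\qquad\text{for all }x,p\in H.
$$

By monotonicity, $\tau$ vanishes on the graph of $T$ and $\sigma$ vanishes on the graph of $-F$. Therefore

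$$
\langle y-a,\,v-b\rangle\ge\kappa\qquad\text{for all }(y,v)\in\operatorname{Graph}(T),\tag{3.2}
$$

$$
\langle z-a,\,F(z)+b\rangle\ge-\kappa\qquad\text{for all }z\in C.\tag{3.3}
$$

Inequality (3.2) says that $\tau(a,b)\ge\kappa$. By Lemma 2.1, $a\in C$ and $\kappa\le0$. Taking $z=a$ in (3.3) gives $\kappa\ge 0$, so $\kappa=0$.

Let $(y,v)\in\operatorname{Graph}(T)$. In (3.3), take $z=a+s(y-a)$ with $0<s\le1$, divide by $s$, and let $s\to0$. This gives $\langle y-a,F(a)+b\rangle\ge0$. Adding (3.2), we obtain

$$
\langle y-a,\;v+F(a)\rangle\ge0 .
$$

Since $(y,v)$ was arbitrary, maximality yields $-F(a)\in T(a)$.

If also $-F(x)\in T(x)$, monotonicity of $T$ gives $\langle F(x)-F(a),x-a\rangle\le0$, and so $x=a$. The theorem follows with $\bar x=a$. ∎

*Remark 3.1.* Take $S=A=I$, $\phi_1=\psi=1$ and $\lambda=1/2$. With $B$ constant and $\phi_2=0$, Theorem 3.2 says that $I+T$ is onto, which is Minty's theorem. With $T=0$, it gives a unique fixed point for every $B:H\to H$ such that $|B(u)-B(u')|\le\varphi(|u-u'|)$, where $\varphi(t)<t$ for $t>0$. This is the Boyd–Wong theorem on $H$.

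*Remark 3.2.* With the triangle inequality in place of the invalid step, the proof in [1] works when $S$ is onto and

$$
\sqrt{1-2\lambda\psi(t)+\lambda^2\phi_1^2(t)}+\lambda\phi_2(t)<1\qquad(t>0).\tag{3.4}
$$

These assumptions imply (iii)–(v). Indeed, $\psi\le\phi_1$, so the square root is at least $1-\lambda\psi$, which gives (iv). Moving $\lambda\phi_2$ to the right and squaring gives

$$
\lambda^2(\phi_1^2+\phi_2^2)<2\lambda\psi-2\lambda\phi_2(1-\lambda\phi_2)\le2\lambda\psi ,
$$

which is (iii). The converse fails: the moduli $\phi_1=\sqrt2$, $\psi=1$, $\phi_2(t)=1/(1+t)$ satisfy (iii) and (iv), but satisfy (3.4) for no $\lambda>0$.

**Corollary 3.3.** *Assume* (v). *With respect to $S$, let $A$ be $k$-Lipschitz and $\alpha$-strongly monotone, and let $B$ be $\gamma$-Lipschitz, where $\gamma<\alpha$. Then the conclusion of Theorem 3.2 holds.*

*Proof.* Condition (iv) is $\gamma<\alpha$, and (iii) holds for small $\lambda$. ∎

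By example (a), the condition $\gamma<\alpha$ cannot be weakened.

### 3.1. Perturbed Algorithms

By Remark 3.1, the resolvent $J^T_\lambda=(I+\lambda T)^{-1}$ is defined on all of $H$. By monotonicity it is single-valued and nonexpansive. A sequence of maximal monotone operators $T^n$ *graph-converges* to $T$ if each point of $\operatorname{Graph}(T)$ is a strong limit of points of $\operatorname{Graph}(T^n)$.

Let $S$ be onto and put $g=I-\lambda F$. The two schemes of [1] are

$$
x_{n+1}=J^{T^n}_\lambda\big(g(x_n)\big)+e_n,\qquad\qquad w_{n+1}=g\big(J^{T^n}_\lambda(w_n)\big)+e_n .
$$

The next result corrects [1, Theorems 3.4 and 4.3], using the same contraction estimate. Note that the first scheme converges to $S(\bar u)$, not to $\bar u$.

**Theorem 3.4.** *Assume the hypotheses of Corollary 3.3, with $S$ onto. Let $T^n$ graph-converge to $T$, let $e_n\to0$, and let $0<\lambda<2(\alpha-\gamma)/(k^2-\gamma^2)$. Then, from any starting points, $x_n\to\bar x$ and $w_n\to\bar w:=g(\bar x)$ strongly, and $J^T_\lambda(\bar w)=\bar x$.*

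*Proof.* The map $g$ is Lipschitz with constant $\theta=\sqrt{1-2\lambda\alpha+\lambda^2k^2}+\lambda\gamma$. Since $\gamma<\alpha\le k$, the bound on $\lambda$ gives $\lambda\gamma<1$ and $1-2\lambda\alpha+\lambda^2k^2<(1-\lambda\gamma)^2$. So $\theta<1$. The identity $J^T_\lambda(\bar w)=\bar x$ restates $-F(\bar x)\in T(\bar x)$.

Choose $(y_n,v_n)\in\operatorname{Graph}(T^n)$ tending to $(\bar x,-F(\bar x))$. Since $y_n=J^{T^n}_\lambda(y_n+\lambda v_n)$, we have for every $w\in H$

$$
|J^{T^n}_\lambda(w)-\bar x|\le|w-\bar w|+\delta_n,\qquad\delta_n:=|y_n+\lambda v_n-\bar w|+|y_n-\bar x|\to0 .
$$

Hence both $r_n=|x_n-\bar x|$ and $r_n=|w_n-\bar w|$ satisfy $r_{n+1}\le\theta r_n+\delta_n+|e_n|$. Such a sequence is bounded, and $\limsup r_n\le\theta\limsup r_n$. So $r_n\to0$. ∎

## 4. SENSITIVITY ANALYSIS

Inequality (3.1) also gives a counterpart of [1, Theorem 5.6], under global hypotheses instead of local ones.

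Let $S$ be onto and let $\Omega$ be a metric space. For each $\omega\in\Omega$, let $T_\omega$ be maximal monotone, and let $A_\omega,B_\omega$ satisfy (i)–(iv) with $\phi_1,\phi_2,\psi,\lambda$ independent of $\omega$. Denote by $F_\omega$ the associated map and by $x_\omega$ the point given by Theorem 3.2. Fix $\bar\omega\in\Omega$ and put

$$
\bar x=x_{\bar\omega},\qquad y_\omega=J^{T_\omega}_\lambda\big(\bar x-\lambda F_{\bar\omega}(\bar x)\big),
$$

so that $y_{\bar\omega}=\bar x$.

**Theorem 4.1.** *In this setting, if $\omega\mapsto y_\omega$ and $\omega\mapsto F_\omega(\bar x)$ are continuous at $\bar\omega$, then so is $\omega\mapsto x_\omega$. If they are Lipschitz at $\bar\omega$ and $\inf_{t>0}\mu(t)>0$, then $\omega\mapsto x_\omega$ is Lipschitz at $\bar\omega$. If also $|S(u)-S(u')|\ge|u-u'|$ for all $u,u'$, the same conclusions hold for the unique solution $u_\omega=S^{-1}(x_\omega)$.*

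*Proof.* The vector $v=(\bar x-y_\omega)/\lambda-F_{\bar\omega}(\bar x)$ belongs to $T_\omega(y_\omega)$. With $d=|y_\omega-x_\omega|$, inequality (3.1) and the monotonicity of $T_\omega$ give

$$
\mu(t)\,d(d-t)\le\langle F_\omega(y_\omega)-F_\omega(x_\omega),y_\omega-x_\omega\rangle\le\langle F_\omega(y_\omega)+v,\,y_\omega-x_\omega\rangle .
$$

So $d\le t+|F_\omega(y_\omega)+v|/\mu(t)$. Since $F_\omega$ is $(4/\lambda)$-Lipschitz, for every $t>0$ we obtain

$$
|x_\omega-\bar x|\le t+|y_\omega-\bar x|+\frac{(5/\lambda)|y_\omega-\bar x|+|F_\omega(\bar x)-F_{\bar\omega}(\bar x)|}{\mu(t)} .
$$

For continuity, let $\omega\to\bar\omega$ and then $t\to0$. For the Lipschitz bound, replace $\mu(t)$ by its infimum and let $t\to0$. The last assertion follows from $|u_\omega-u_{\bar\omega}|\le|x_\omega-\bar x|$. ∎
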